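# Flow-Adaptive Estimation of Pairwise Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected, unweighted, undirected graph $G$ and a lower bound $\gamma$ on its spectral gap, we estimate the effective resistance $r(s,t)$ from adjacency-list queries. Yang and Tang achieve additive error $\epsilon$ in time $\tilde O(\gamma^{-3}(\epsilon d)^{-2})$, where $d$ is the smaller degree of $s$ and $t$. Later work settled the worst-case query complexity, but not how much work a particular graph needs.

We first present PDMC, a Monte Carlo method with relative error $\eta$ and expected time $\tilde O(\gamma^{-1}\eta^{-2})$. This is optimal in $\gamma$ and $\eta$ up to logarithms, and it implies the bound of Yang and Tang. We then develop FAER, which with high probability achieves additive error $\epsilon$ in time $\tilde O(\gamma^{-3/2}(1+Q))$. Here $Q=\min_k\{k+T_k^2/\epsilon^2\}$, and $T_k$ is the energy of the unit electrical flow outside its $k$ heaviest edges. Conversely, for every graph whose $Q$ exceeds an absolute constant, any correct algorithm that is not told the graph's size needs $\Omega(Q)$ queries on some nearby graph with parameter $O(Q)$. For constant $\gamma$, FAER is thus optimal around every graph, in this local minimax sense, up to logarithmic factors.

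## 1 Introduction

Given two nodes $s,t$ of an undirected graph $G$ whose edges are unit resistors, the *effective resistance* (ER) $r(s,t)$ is the voltage that drives a unit current from $s$ to $t$. It determines the commute time of a random walk and supplies the sampling probabilities for spectral sparsification [19]. On a large graph, one would like to answer an *$\epsilon$-approximate pairwise ER* (PER) query, that is, to find $r(s,t)$ within additive error $\epsilon$, while reading only a small part of $G$.

Andoni et al. [2] and Peng et al. [17] showed that truncated random walks achieve this when the spectral gap is at least $\gamma$. Yang and Tang [22] lowered the cost to $\tilde O(\gamma^{-3}(\epsilon d)^{-2})$ with their algorithms AMC and GEER, where $d=\min\{d(s),d(t)\}$. Bidirectional methods then improved the dependence on $\epsilon$ [6, 11, 23]. The state of the art is due to Cui, Wei and Yang [7], who showed that the worst-case query complexity on graphs with $m$ edges is

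$$\tilde\Theta\big(\min\{m,\ \gamma^{-1}\epsilon^{-2/3},\ \gamma^{-3}(\epsilon d)^{-2}\}\big).\tag{1}$$

Two questions remain. First, Eq. (1) charges every input the price of the hardest graph with the same four parameters. Second, for relative error $\eta$, the only bound it gives that is free of $m$ and $d$ is $\tilde O(\gamma^{-3}\eta^{-2})$.

**Table 1: Running times for $\epsilon$-approximate PER queries, omitting logarithms**

| Algorithm | Time |
|---|---|
| AMC, GEER [22] | $\gamma^{-3}(\epsilon d)^{-2}$ |
| BiSPER [6] | $\min\{\gamma^{-7/3}\epsilon^{-2/3},\ \gamma^{-3}(\epsilon d)^{-2},\ m/\gamma\}$ |
| Cui, Wei and Yang [7] | $\min\{\gamma^{-4/3}\epsilon^{-2/3},\ \gamma^{-3}(\epsilon d)^{-2},\ m\}$ |
| FAER (this paper) | $\min\{\gamma^{-4/3}\epsilon^{-2/3},\ \gamma^{-1}+\min_k(\gamma^{-3/2}k+\gamma^{-1}T_k^2/\epsilon^2)\}$ |

**Contributions.** We address both questions for connected unweighted graphs with $\gamma$ given. Let $T_k$ be the energy of the unit electrical flow outside its $k$ heaviest edges, and let $Q=\min_k\{k+T_k^2/\epsilon^2\}$. Informally, $Q$ is the cost of reading the $k$ most important edges and sampling the rest, for someone who already knows the flow.

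- PDMC achieves relative error $\eta$ in expected time $\tilde O(\gamma^{-1}\eta^{-2})$ (Corollary 3.4). This saves a factor $\gamma^{-2}$ over the degree-free bound above, and is optimal in $\gamma$ and $\eta$ up to logarithms (Theorem 5.3).
- FAER attains the bound in Table 1 with high probability, without knowing the flow (Theorem 4.3). The single choice $k=0$ already gives the bound of [22]. Other choices are polynomially below Eq. (1). For example, on every $d$-regular expander with $\epsilon=d^{-5/2}$, the bounds of [22], of [7] and of FAER are $d^3$, $d^{5/3}$ and $d$.
- Around every graph with $Q$ above an absolute constant, $\Omega(Q)$ queries are necessary when the graph's size is not given (Theorem 5.2). For constant $\gamma$, the regime in which [22] states its bound, this matches FAER up to logarithms.

Our additive-error result does not improve Eq. (1) on its hardest instances. For small $\gamma$, our upper and lower bounds for a given graph differ by a factor of up to $\tilde O(\gamma^{-3/2})$.

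Section 2 sets up the problem. Sections 3 and 4 present PDMC and FAER, and Section 5 gives the lower bounds. Section 6 discusses further related work and Section 7 concludes. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $G=(V,E)$ be a connected, simple, unweighted, undirected graph with $n$ nodes and $m$ edges. Let $\mathbf A$ and $\mathbf D$ be its adjacency and degree matrices, and put

$$\mathbf L=\mathbf D-\mathbf A,\qquad \mathbf P=\mathbf D^{-1}\mathbf A,\qquad \mathbf W=(\mathbf I+\mathbf P)/2.$$

Thus $\mathbf W$ is the transition matrix of the *lazy* walk. The eigenvalues of $\mathbf P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. We are given $\gamma\in(0,1]$ with $\gamma\le1-\lambda_2$. Unlike [22], we need no bound on $\lambda_n$.

We write $\mathrm{vol}(S)=\sum_{v\in S}d(v)$ and $\mathcal E(x)=x^\top\mathbf Lx$. Inner products are weighted by degrees: $\langle x,y\rangle=\sum_vd(v)x(v)y(v)$ and $\|x\|^2=\langle x,x\rangle$. Both $\mathbf P$ and $\mathbf W$ are self-adjoint for this product, and $\|x\|^2\le\mathcal E(x)/\gamma$ whenever $\langle x,\mathbf 1\rangle=0$.

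The notation $\tilde O$ hides factors polylogarithmic in the reciprocals of $\gamma$, the error parameter and the failure probability. It hides no dependence on $n$ or $m$.

### 2.2 Problem Definition

Fix $s\ne t$, let $b=e_s-e_t$, and let $\varphi$ solve $\mathbf L\varphi=b$. Orient the edges arbitrarily. The current on $e=(u,v)$ is $f_e=\varphi(u)-\varphi(v)$, and

$$r=r(s,t)=b^\top\varphi=\mathcal E(\varphi)=\sum_ef_e^2.$$

**Definition 2.1 ($\epsilon$-approximate PER query).** Given $s,t,\gamma$ and $\epsilon\in(0,1)$, return $r'$ with $|r'-r|\le\epsilon$.

An algorithm may ask for the degree of a node or for its $i$-th neighbor. It is not told $n$ or $m$. Queries, arithmetic operations and random draws take unit time.

**Definition 2.2 (Flow complexity).** For an integer $k\ge0$, let $T_k$ be the sum of the numbers $f_e^2$ after the $k$ largest are removed, with $T_k=0$ for $k\ge m$. The *flow complexity* of the query is

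$$Q=Q(G,s,t,\epsilon)=\min_{k\ge0}\{k+T_k^2/\epsilon^2\}.$$

Our algorithms keep a sparse guess $x$ for $\varphi$. Its *residual* is $h=\mathbf D^{-1}(b-\mathbf Lx)$, and its *residual energy* is $\tau=\tau(x)=\mathcal E(\varphi-x)$. Expanding the square gives

$$r=2b^\top x-\mathcal E(x)+\tau.\tag{2}$$

If $x$ is supported on $S$, then $h$ and $2b^\top x-\mathcal E(x)$ can be computed with $O(1+\mathrm{vol}(S))$ queries. Only $\tau$ has to be estimated.

Let $\psi=\varphi-x-c\mathbf 1$, with $c$ chosen so that $\langle\psi,\mathbf 1\rangle=0$. Then $(\mathbf I-\mathbf P)\psi=h$ and $\tau=\langle h,\psi\rangle$. The nonzero eigenvalues of $\mathbf I-\mathbf P$ lie in $[\gamma,2]$, so

$$\|h\|^2/2\le\tau\le\|h\|^2/\gamma.\tag{3}$$

For $x=0$ this gives $1/(2d)\le r\le2/(\gamma d)$.

We also use the following solver.

**Lemma 2.3 (Spielman and Teng [20]).** Let $\mathbf M$ be symmetric and diagonally dominant, with nonnegative diagonal and $N$ nonzero entries. Given $y$ in its range and $\zeta,\delta\in(0,1)$, one can compute in expected time $O(N\,\mathrm{polylog}(N/(\zeta\delta)))$ a vector $x$ such that, with probability at least $1-\delta$,

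$$(x-x^*)^\top\mathbf M(x-x^*)\le\zeta^2\,x^{*\top}\mathbf Mx^*,\qquad x^*=\mathbf M^\dagger y.$$

### 2.3 Main Competitors

**The AMC and GEER algorithms.** AMC [22] sums a function of the visited nodes along walks of length $\tilde O(1/\gamma)$ from $s$ and $t$. Each sample has range $\tilde O(1/(\gamma d))$, which leads to the cubic dependence on $1/\gamma$. GEER first performs sparse matrix-vector multiplications and switches to AMC once sampling becomes cheaper. Its proved bound equals that of AMC. We adopt this greedy switch and replace both phases.

**Bidirectional algorithms.** The methods of [6, 7, 11, 23] combine local push with random walks, as Lofgren et al. [14] did for PageRank. They control the sampling error through a uniform threshold on degree-normalized residuals. We control it through the energy $\tau$. This benefits from uneven residuals and from cancellation between the contributions of $s$ and $t$.

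## 3 A Path-Doubling Monte Carlo Approach

This section presents PDMC (Path-Doubling Monte Carlo), which estimates $\tau$ to relative error for any guess $x$. The residual $h$ may have both signs. We assume $h\ne0$, since otherwise $\tau=0$.

### 3.1 Expressing the Residual Energy by Paths

For a node sequence $\omega=(v_1,\dots,v_j)$, which we call a *path*, define

$$M(\omega)=d(v_1)\prod_{i<j}\mathbf W(v_i,v_{i+1}),\qquad H(\omega)=\sum_{i=1}^jh(v_i),\qquad F_j=\frac1j\sum_{\omega\in V^j}M(\omega)H(\omega)^2.$$

By reversibility, the paths with $v_i=v$ have total weight $d(v)$. Given $v_i=v$, the parts to the left and right of position $i$ are independent lazy walks from $v$.

**Lemma 3.1.** We have $\|h\|^2=F_1\le F_2\le\dots\le4\tau$. Moreover, for every $\ell\ge1$,

$$\Big|\tau-\tfrac14(F_1+2F_{2\ell}-F_\ell)\Big|\le e^{-\gamma\ell/2}\,\tau.$$

### 3.2 Sampling Paths by Doubling

**High-level idea.** We draw paths with probability proportional to $M(\omega)H(\omega)^2$. Suppose we can do so at length $j$. Extend such a path by $j$ ordinary lazy steps at a random end, and let $H_1,H_2$ be the sums of $h$ over the two halves. The extended path has probability proportional to $M\cdot(H_1^2+H_2^2)$, while the target is $M\cdot(H_1+H_2)^2$. The ratio is at most 2, so one rejection step corrects the distribution.

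Since $F_{2j}\ge F_j$, this step accepts with probability at least $1/2$, even when $h$ has mixed signs. The acceptance rate also reveals the ratio $F_{2j}/F_j$, which is what Lemma 3.1 requires.

**Algorithm 1: Sample and Trial** (for $j$ a power of two)

*Sample$(j)$:*

1. If $j=1$, return node $v$ with probability $d(v)h(v)^2/\|h\|^2$.
2. Otherwise, repeat Trial$(j/2)$ until it accepts, and return the accepted path.

*Trial$(j)$:*

1. Draw $\omega\gets$ Sample$(j)$.
2. Toss a fair coin. On heads, append $j$ lazy steps from the last node. On tails, prepend $j$ lazy steps taken from the first node.
3. Accept the new path with probability $(H_1+H_2)^2/(2H_1^2+2H_2^2)$.

**Algorithm 2: PDMC$(h,\eta,\delta)$**

1. If $h=0$, return 0.
2. Let $\ell$ be the least power of two with $\ell\ge(2/\gamma)\ln(2/\eta)$. Put $J=\log_2(2\ell)$ and $K=\lceil288J^2\eta^{-2}\ln(2J/\delta)\rceil$.
3. Set $\hat F_1\gets\|h\|^2$.
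4. For $j=1,2,4,\dots,\ell$, let $\hat a_j$ be the accepted fraction of $K$ independent calls of Trial$(j)$, and set $\hat F_{2j}\gets2\hat a_j\hat F_j$.
5. Return $\max\{0,(\hat F_1+2\hat F_{2\ell}-\hat F_\ell)/4\}$.

### 3.3 Analysis

A *step* is a move of the lazy walk together with a lookup of $h$, or a call of Sample$(1)$. Once the support of $h$ is stored in a search tree, a step takes time logarithmic in the size of that support.

**Lemma 3.2.** Sample$(j)$ returns $\omega$ with probability $M(\omega)H(\omega)^2/(jF_j)$. Trial$(j)$ accepts with probability $a_j=F_{2j}/(2F_j)\ge1/2$. Both take $O(j\log(2j))$ steps in expectation.

**Theorem 3.3.** For any guess $x$ and any $\eta,\delta\in(0,1)$, PDMC returns $\hat\tau$ with $|\hat\tau-\tau|\le\eta\tau$ with probability at least $1-\delta$. It takes $\tilde O(\gamma^{-1}\eta^{-2})$ steps in expectation.

For $x=0$, we have $\tau=r$ and $h$ has two nonzero entries.

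**Corollary 3.4.** Given $\gamma$, one can estimate $r(s,t)$ to relative error $\eta$, with probability at least $1-\delta$, in expected time $\tilde O(\gamma^{-1}\eta^{-2})$.

**Remark.** Since $r\le2/(\gamma d)$, the answer 0 is valid when $\epsilon\ge2/(\gamma d)$. Otherwise, taking $\eta=\epsilon\gamma d/2$ recovers the bound $\tilde O(\gamma^{-3}(\epsilon d)^{-2})$ of [22].

## 4 The Flow-Adaptive Approach

By Eq. (2) and Theorem 3.3, a query can be finished from a guess $x$ in about $\gamma^{-1}(\tau/\epsilon)^2$ steps. Even a very sparse guess can help a great deal.

**A running example.** Take $x=e_s/d(s)-e_t/d(t)$, so that $h(v)=(\mathbf P(s,v)-\mathbf P(t,v))/d(v)$. On edges that avoid $s$ and $t$, the vectors $\varphi-x$ and $\varphi$ have the same differences. By Eq. (3),

$$T_{d(s)+d(t)}\le\tau(x)\le\frac1\gamma\sum_v\frac{(\mathbf P(s,v)-\mathbf P(t,v))^2}{d(v)}.$$

On a $d$-regular graph with constant $\gamma$, this gives $Q=O(d+\epsilon^{-2}d^{-4})$, which is $O(d)$ at $\epsilon=d^{-5/2}$. If $s$ and $t$ also share all but $O(1)$ neighbors, then $Q=O(d+\epsilon^{-2}d^{-6})$.

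In general, the heavy edges may lie far from $s$ and $t$. FAER (Flow-Adaptive Estimation of Resistance) finds a good guess without being told where they are.

### 4.1 Overview of FAER

FAER grows a set $S$ and takes a nearly best guess supported on $S$. For $w>0$, define

$$\Phi(w)=\min\Big\{w,\ \sum_e\min\{f_e^2,w^2\}\Big\}.$$

Note that $\Phi(w)\le kw^2+T_k$ for every $k$.

**Lemma 4.1.** If the values of $\varphi$ outside $S$ lie in an interval of length $w$, then some $x$ supported on $S$ has $\tau(x)\le\Phi(w)$.

Outside the support of the current guess, $\psi$ equals $\varphi$ up to a constant. It therefore suffices to add to $S$ every node with $|\psi(v)|\ge w/2$. The paths of Algorithm 1 locate these nodes. We admit a visited node only after $d(v)$ visits, so the visits pay for reading its adjacency list.

**Algorithm 3: Expand$(h,\hat\tau,w,\delta)$**

1. Let $\ell$ be the least power of two with $\ell\ge(8/\gamma)\ln(3+8\|h\|/(\gamma w))$.
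2. Search the graph from $s$ until $\lceil\sqrt\ell\,\rceil$ distinct edges are seen. If the graph is exhausted first, return $V$.
3. Put $\Lambda=\ln(3+32\hat\tau/(\gamma w^2\delta))$ and $N=\lceil2^{13}\Lambda\sqrt\ell\,\hat\tau/w^2\rceil$.
4. Draw $N$ independent paths by Sample$(\ell)$.
5. Return the set of nodes $v$ that occur at least $d(v)$ times in these paths in total, or that satisfy $|h(v)|\ge w$.

**Lemma 4.2.** Suppose $0<\tau\le2\hat\tau$. With probability at least $1-\delta$, the set $U$ returned by Expand contains every $v$ with $|\psi(v)|\ge w/2$. Always $\mathrm{vol}(U)\le N\ell+2\tau/w^2$. Besides one scan of $h$, the procedure takes $O(N\ell\log\ell)$ steps in expectation.

### 4.2 Complete FAER Algorithm and Analysis

An expansion costs about $\gamma^{-3/2}\tau/w^2$, and finishing costs about $\gamma^{-1}\tau^2/\epsilon^2$. FAER halves $w$ until finishing is the cheaper option.

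**Algorithm 4: One run of FAER$(s,t,\gamma,\epsilon)$**

1. Set $S\gets\emptyset$, $x\gets0$, $w\gets1/\gamma$, $I\gets\lceil\log_2(1/(\gamma\epsilon))\rceil+1$ and $\delta_0\gets1/(100I)$.
2. Compute $h\gets\mathbf D^{-1}(b-\mathbf Lx)$ and $\hat\tau\gets$ PDMC$(h,1/2,\delta_0)$.
3. If $\hat\tau w^2\le\epsilon^2/\sqrt\gamma$ or $w\le\epsilon$, go to Line 7.
4. Set $S\gets S\,\cup$ Expand$(h,\hat\tau,w,\delta_0)$.
5. Solve $\mathbf L_{SS}x_S=b_S$ by Lemma 2.3, with $\zeta^2=\epsilon\gamma/2$ and failure probability $\delta_0$. Set $x=0$ outside $S$.
6. Set $w\gets w/2$ and go to Line 2.
7. Return $2b^\top x-\mathcal E(x)+{}$PDMC$\big(h,\ \epsilon/(2\hat\tau+2\epsilon),\ \delta_0\big)$.

To reach failure probability $\delta$, FAER executes $\Theta(\log(2/\delta))$ independent runs in round-robin order. It stops when three fifths of them have halted and returns the median of their answers.

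**Theorem 4.3 (Main theorem).** Let $G$ be a connected, simple, unweighted graph with $1-\lambda_2\ge\gamma$, where $\gamma\in(0,1]$ is given. Let $s\ne t$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, FAER returns $r'$ with $|r'-r(s,t)|\le\epsilon$ in time $\tilde O((1+q)/\gamma)$, where

$$q=\min\Big\{\min_{k\ge0}\Big(\frac k{\sqrt\gamma}+\frac{T_k^2}{\epsilon^2}\Big),\ \gamma^{-1/3}\epsilon^{-2/3}\Big\}.$$

In particular, this time is $\tilde O(\gamma^{-3/2}(1+Q))$ and $\tilde O(\gamma^{-4/3}\epsilon^{-2/3})$.

**Remark.** When $\gamma$ or $m$ is small, the query bound in Eq. (1) can be lower than ours. Alternating the queries of FAER with those of the algorithm in [7], and returning the first answer, attains the smaller of the two bounds. The failure probabilities add.

## 5 Lower Bounds

For $z\subseteq E$, let $G_z$ be obtained from $G$ by replacing each edge of $z$ with a path of three edges. The two new nodes have labels determined by the edge, and they take its place in the adjacency lists of its endpoints. Electrically, the edges of $z$ now have resistance 3. Let $r(z)$ be the ER between $s$ and $t$ in $G_z$, and let $f^z_e$ be the current through $e$ or its replacement.

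With $f$ and $Q$ taken from $G$, define the *neighborhood*

$$\mathcal N(G)=\Big\{G_z:\ \sum_{e\in z}f_e^2\le\epsilon\sqrt Q\Big\}.$$

It contains $G$. The next lemma shows that the bound $\tilde O(\gamma^{-3/2}(1+Q))$ holds throughout it.

**Lemma 5.1.**

- (a) Every $G_z$ has $1-\lambda_2\ge\gamma/19$. If the least eigenvalue of $G$ is at least $-1+\gamma$, then that of $G_z$ is at least $-1+\gamma/19$.
- (b) $\sum_e(f_e^z-f_e)^2\le2\sum_{e\in z}f_e^2$.
- (c) If $z\subseteq z'$, then $r(z')-r(z)\ge\frac23\sum_{e\in z'\setminus z}(f_e^z)^2$.
- (d) Every member of $\mathcal N(G)$ has flow complexity at most $327Q$.

**Theorem 5.2.** There are absolute constants $c_0,Q_0>0$ with the following property. Let $G,s,t,\epsilon$ be any input with $Q\ge Q_0$. Suppose a randomized algorithm, which may depend on $G$, returns $r(z)$ within error $\epsilon$ with probability at least $9/10$ on every $G_z$. Then on some member of $\mathcal N(G)$, it makes more than $c_0Q$ queries with probability at least $1/2$.

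By Lemma 5.1(a), the theorem applies to every algorithm that is correct on graphs with gap $\gamma/19$. It also applies under the two-sided spectral assumption of [22] when $G$ satisfies that assumption.

For constant $\gamma$, FAER run with parameter $\gamma/19$ takes time $\tilde O(Q)$ on every member of $\mathcal N(G)$. Thus even an algorithm designed for $G$ can save only logarithmic factors on this neighborhood. This is a local minimax statement: the hard graph is close to $G$, but need not be $G$ itself.

The relative-error bound is also tight. Its rate corresponds to the last term of the lower bound in Eq. (1), and we include a short direct proof.

**Theorem 5.3.** Let $\gamma\le1/200$ and $\eta\le1/8$. Suppose an algorithm estimates $r(s,t)$ to relative error $\eta$, with probability at least $9/10$, on all graphs with $1-\lambda_2\ge\gamma$. Then it makes $\Omega(\gamma^{-1}\eta^{-2})$ queries in expectation on one of them.

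## 6 Additional Related Work

**Effective resistance.** Cai et al. [4] proved lower bounds on non-expanders by modifying a few edges of specially built graphs. Further lower bounds on specially built graphs appear in [7, 23]. Theorem 5.2 instead starts from an arbitrary graph. Sketching methods such as [19] answer many queries quickly, but first read the whole graph.

**Personalized PageRank.** Solving diagonally dominant systems on a growing active set is the approach of Wei and Yang [21] and of [7]. Li et al. [13] obtain an almost-linear local PageRank algorithm with idealized solves. As noted in [7], such an algorithm would bring the worst-case running time for ER close to Eq. (1). Bertram et al. [3] prove instance optimality for single-pair PageRank with constant relative error and constant teleportation probability, also with $n$ unknown. Their notion of optimality is stronger than ours and concerns a different problem.

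**Approximation and sampling.** Comparing an adaptive Galerkin method with the best $k$-term approximation goes back to Cohen, Dahmen and DeVore [5]; see also [9]. PDMC draws on several classical devices:

- length-squared sampling [8];
- estimation by a product of ratios [10];
- doubling with rejection, as in the dimerization method for self-avoiding walks [1, 15];
- bias correction by the combination $2F_{2\ell}-F_\ell$ [18].

Lemma A.1 is a version of the standard return-probability bound for lazy walks [16]. The variational principles for electrical networks can be found in [12].

## 7 Conclusion

For graphs with a constant spectral gap, the tail energy of the electrical flow determines the local minimax cost of a PER query up to logarithms, and FAER attains this cost without knowing the flow. For general $\gamma$, PDMC gives the optimal degree-free rate for relative error, again up to logarithms. We leave open whether the factor $\gamma^{-3/2}$ in Theorem 4.3 can be lowered to $\gamma^{-1}$.

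## Appendix A Proofs

### A.1 Proof of Lemma 3.1

Since $\langle h,\mathbf 1\rangle=0$, we can write $h=\sum_k\alpha_ky_k$ with orthonormal eigenvectors $y_k$ of $\mathbf W$ whose eigenvalues $\mu_k$ lie in $[0,1-\gamma/2]$. From $\mathbf I-\mathbf P=2(\mathbf I-\mathbf W)$ we get

$$4\tau=\sum_k\frac{2\alpha_k^2}{1-\mu_k}.$$

Expanding $H^2$ gives

$$F_j=\frac1j\sum_{i,i'=1}^j\langle h,\mathbf W^{|i-i'|}h\rangle=\sum_k\alpha_k^2\Big(1+2\sum_{i=1}^{j-1}\big(1-\tfrac ij\big)\mu_k^i\Big).$$

This is nondecreasing in $j$ because $\mu_k\ge0$. Summing the inner series,

$$F_j=4\tau-F_1-\sum_k\alpha_k^2\,\frac{2\mu_k(1-\mu_k^j)}{j(1-\mu_k)^2}\le4\tau.$$

Hence

$$4\tau-(F_1+2F_{2\ell}-F_\ell)=\sum_k\frac{2\alpha_k^2}{1-\mu_k}\cdot\mu_k^{\ell+1}\cdot\frac{1-\mu_k^\ell}{\ell(1-\mu_k)}.$$

The last factor lies in $[0,1]$ and $\mu_k^{\ell+1}\le e^{-\gamma\ell/2}$. So the right side lies in $[0,4\tau e^{-\gamma\ell/2}]$. ∎

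### A.2 Proof of Lemma 3.2

We use induction on $j$. The law of Sample$(1)$ is correct by definition. Suppose the law of Sample$(j)$ is correct, and fix a path $\omega'$ with $2j$ nodes.

Trial$(j)$ proposes $\omega'$ by appending with probability $M(\omega')H_1^2/(2jF_j)$. By reversibility, it proposes $\omega'$ by prepending with probability $M(\omega')H_2^2/(2jF_j)$. In particular, a proposed path has $H_1^2+H_2^2>0$. The probability that $\omega'$ is proposed and accepted is therefore

$$\frac{M(\omega')(H_1+H_2)^2}{4jF_j}.$$

Summing over $\omega'$ gives $a_j=F_{2j}/(2F_j)$, which is at least $1/2$ by Lemma 3.1. Conditioning on acceptance gives the stated law for Sample$(2j)$.

Let $t_j$ be the expected number of steps of Sample$(j)$. A call of Trial$(j)$ takes $t_j+O(j)$ steps in expectation. Wald's identity gives $t_{2j}\le2t_j+O(j)$, and so $t_j=O(j\log(2j))$. ∎

### A.3 Proof of Theorem 3.3

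Line 4 treats $J$ values of $j$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy $|\hat a_j-a_j|\le\eta/(24J)$.

Since $a_j\ge1/2$, each $\hat a_j$ then has relative error at most $\eta/(12J)$. Each $\hat F_j$ is $F_1$ times at most $J$ estimated factors, so its relative error is at most $e^{\eta/12}-1\le\eta/6$. The sampling error in Line 5 is thus at most

$$\frac\eta6\cdot\frac{2F_{2\ell}+F_\ell}4\le\frac{\eta\tau}2.$$

By Lemma 3.1 and the choice of $\ell$, the truncation error is also at most $\eta\tau/2$. Taking the maximum with 0 cannot increase the error.

By Lemma 3.2, the expected number of steps is $O(K\ell\log(2\ell))=\tilde O(\gamma^{-1}\eta^{-2})$. ∎

### A.4 Proof of Lemma 4.1

Let $y(v)$ be the point of the closed interval nearest to $\varphi(v)$. Then $x=\varphi-y$ vanishes outside $S$, and $\tau(x)=\mathcal E(y)$.

For $e=(u,v)$, the difference $y(u)-y(v)$ lies between 0 and $f_e$ and has absolute value at most $w$. This gives $\mathcal E(y)\le\sum_e\min\{f_e^2,w^2\}$. It also gives

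$$\mathcal E(y)\le\sum_{e=(u,v)}(y(u)-y(v))f_e=y^\top\mathbf L\varphi=y(s)-y(t)\le w.\qquad∎$$

### A.5 Proof of Lemma 4.2

A single path may visit a node many times. The following bound limits this effect.

**Lemma A.1.** If $m\ge\sqrt\ell$, then $\sum_{i=0}^{\ell-1}\mathbf W^i(v,v)\le4\sqrt\ell\,d(v)$ for every node $v$.

*Proof.* Let $g=\sum_{i=0}^{\ell-1}\mathbf W^ie_v/d(v)$ and $R=g(v)$. Then $g\ge0$ and $\langle g,\mathbf 1\rangle=\ell$. Moreover,

$$\mathcal E(g)=2\langle g,(\mathbf I-\mathbf W^\ell)e_v\rangle/d(v)\le2R.$$

By the Cauchy–Schwarz inequality along a shortest path, every node within distance $R/8$ of $v$ has $g$-value at least $R-\sqrt{(R/8)\cdot2R}=R/2$. This ball is either all of $V$, or it has more than $R/8$ nodes. Hence $\ell\ge(R/2)\min\{2m,R/8\}$. It follows that $R\le\max\{\ell/m,4\sqrt\ell\}=4\sqrt\ell$. ∎

*Proof of Lemma 4.2.* If Line 2 returns $V$, then $\mathrm{vol}(V)<2\sqrt\ell\le N\ell$ and all claims hold. So assume $m\ge\sqrt\ell$.

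The nodes admitted for their visits have volume at most $N\ell$. The nodes with $|h(v)|\ge w$ have volume at most $\|h\|^2/w^2\le2\tau/w^2$. The number of steps follows from Lemma 3.2. It remains to show that $U$ contains the required nodes.

Define

$$u=h+2\sum_{i\ge1}\mathbf W^ih=4\psi-h=3\psi+\mathbf P\psi.$$

If $|\psi(v)|\ge w/2$, then $|h(v)|\ge w$ or $|u(v)|\ge w$. In the first case $v\in U$. The number of nodes in the second case is at most

$$\frac{\|u\|^2}{w^2}\le\frac{16\|\psi\|^2}{w^2}\le\frac{32\hat\tau}{\gamma w^2}.\tag{4}$$

Fix $v$ with $|u(v)|\ge w$. Call a position $i$ *central* if $\ell/4<i\le3\ell/4$, and let $C(\omega)$ count the central positions at which $\omega$ is at $v$. All sums over $\omega$ below range over $V^\ell$.

*Step 1: $C$ is correlated with $H$.* Under the weights $M$, the mean of $H$ given $v_i=v$ is

$$h(v)+\sum_{j=1}^{i-1}(\mathbf W^jh)(v)+\sum_{j=1}^{\ell-i}(\mathbf W^jh)(v).$$

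We have $|(\mathbf W^jh)(v)|\le\|\mathbf W^jh\|\le(1-\gamma/2)^j\|h\|$. For central $i$, the mean therefore differs from $u(v)$ by at most $(4/\gamma)e^{-\gamma\ell/8}\|h\|\le w/2$. Summing over the $\ell/2$ central positions,

$$\Big|\sum_\omega MCH\Big|\ge\frac{\ell\,d(v)\,w}4.$$

*Step 2: truncating $C$.* Put $B=8\sqrt\ell\,d(v)$ and $\bar C=\min\{C,B\}$. We have $\sum_\omega MC=\ell d(v)/2$. By Lemma A.1,

$$\sum_\omega MC^2\le\ell\,d(v)\sum_{j=0}^{\ell-1}\mathbf W^j(v,v)\le\frac{\ell\,d(v)B}2.$$

When $C>0$, we have $C^2/\bar C\le C+C^2/B$. Hence $\sum_{C>0}MC^2/\bar C\le\ell d(v)$, and the Cauchy–Schwarz inequality gives

$$\sum_\omega MH^2\bar C\ \ge\ \frac{\big(\sum_\omega MCH\big)^2}{\sum_{C>0}MC^2/\bar C}\ \ge\ \frac{\ell\,d(v)\,w^2}{16}.$$

*Step 3: concentration.* The normalizing constant of Sample$(\ell)$ is $\ell F_\ell\le4\ell\tau\le8\ell\hat\tau$. So for one sampled path, the variable $\bar C/B\in[0,1]$ has mean at least $w^2/(2^{10}\sqrt\ell\,\hat\tau)$.

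The sum of these variables over the $N$ paths has mean at least $8\Lambda$. By the Chernoff bound, it is at least $4\Lambda\ge1$ except with probability $e^{-\Lambda}$. When it is, $v$ occurs at least $B\ge d(v)$ times, so $v\in U$. A union bound with Eq. (4) completes the proof. ∎

### A.6 Proof of Theorem 4.3

Consider one run. It executes Line 2 at most $I$ times and makes at most $3I$ calls to PDMC, Expand and the solver. Say that a call *succeeds* if its guarantee holds. With probability at least $0.97$, all calls succeed. The claims below hold as long as no call has failed. In particular, $\tau/2\le\hat\tau\le3\tau/2$ after Line 2, and Expand is called only when $0<\tau\le2\hat\tau$.

*Correctness.* By Eq. (2), the error in Line 7 is at most $\epsilon\tau/(2\hat\tau+2\epsilon)\le\epsilon$.

*An invariant.* We claim that whenever Line 2 is reached,

$$\tau\le\Phi(2w)+\epsilon.\tag{5}$$

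Initially $2w=2/\gamma$ and $f_e^2\le r\le2/\gamma\le(2/\gamma)^2$, so $\Phi(2w)=r=\tau$.

After Line 4, every $v\notin S$ has $x(v)=0$ and $|\psi(v)|<w/2$ by Lemma 4.2. So the values of $\varphi$ outside $S$ lie in an interval of length $w$. Let $x^*$ minimize $\tau(\cdot)$ among vectors supported on $S$. Lemma 4.1 gives $\tau(x^*)\le\Phi(w)$.

The minimizer solves $\mathbf L_{SS}x_S^*=b_S$, and $\varphi-x^*$ is orthogonal in energy to every vector supported on $S$. Hence $\mathcal E(x^*)\le r\le2/\gamma$. The vector $x$ computed in Line 5 therefore satisfies

$$\tau(x)=\tau(x^*)+\mathcal E(x-x^*)\le\Phi(w)+\epsilon.$$

Halving $w$ restores Eq. (5).

*One of the two options is cheap.* Put

$$X=\frac{\tau}{\sqrt\gamma\,w^2},\qquad Y=\frac{\tau^2}{\epsilon^2}.$$

We show that

$$\min\{X,Y\}\le16(1+q).\tag{6}$$

If $\tau\le2\epsilon$, then $Y\le4$. Otherwise, Eq. (5) gives $\tau\le2\Phi(2w)$, which has two consequences.

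- For every $k$, we have $\tau\le8kw^2+2T_k$. So $\tau\le16kw^2$ or $\tau\le4T_k$. That is, $X\le16k/\sqrt\gamma$ or $Y\le16T_k^2/\epsilon^2$.
- We have $\tau\le4w$. So $\min\{X,Y\}^3\le X^2Y=\tau^4/(\gamma w^4\epsilon^2)\le256/(\gamma\epsilon^2)$.

Together these prove Eq. (6).

*The run takes the cheap option.* There are three cases at Line 3.

- If the run continues, then $\tau w^2>\frac23\epsilon^2/\sqrt\gamma$, so $X\le\frac32Y$.
- If it stops by the first condition, then $\tau w^2\le2\epsilon^2/\sqrt\gamma$, so $Y\le2X$.
- If it stops because $w\le\epsilon$, then Eq. (5) gives $\tau\le3\epsilon$, so $Y\le9$.

By Eq. (6), $X=O(1+q)$ at every expansion, and $Y=O(1+q)$ at Line 7.

*Time.* At an expansion, $w>\epsilon$ and $\|h\|^2\le2\tau\le2(r+\epsilon)\le6/\gamma$. Thus Expand uses $\ell=\tilde O(1/\gamma)$ and $N=\tilde O(1+X)$. By Lemma 4.2, its expected number of steps and the volume it adds are both $\tilde O((1+q)/\gamma)$.

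There are at most $I$ expansions, so the same bound holds for $\mathrm{vol}(S)$. It therefore also holds for the computation of $h$ and for each solve. By Theorem 3.3, the estimate in Line 2 takes $\tilde O(1/\gamma)$ expected steps, and Line 7 takes $\tilde O((1+Y)/\gamma)$. Since $q\le\gamma^{-1/3}\epsilon^{-2/3}$, all search trees have size polynomial in $1/(\gamma\epsilon)$, and their overhead is absorbed by $\tilde O$.

The time spent until the run ends, or until its first failed call ends, thus has expectation at most some $T=\tilde O((1+q)/\gamma)$. Call a run *good* if it returns a correct answer within time $20T$. By Markov's inequality, a run is good with probability at least $0.97-0.05>0.9$.

*Amplification.* By Hoeffding's inequality, with probability at least $1-\delta$ more than four fifths of the $\Theta(\log(2/\delta))$ runs are good. Then three fifths of the runs halt within total time $O(T\log(2/\delta))$. Fewer than one third of their answers are wrong, so the median is correct. ∎

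### A.7 Proof of Lemma 5.1

(a) For either sign, let $\mathcal E^\pm(g)=\sum_{\{u,v\}}(g(u)\pm g(v))^2$, summed over edges. Subscripts indicate the graph. Let $g$ be a function on the nodes of $G_z$, and consider a replacement path $u,u',v',v$.

The quantity $g(u)\pm g(v)$ is a signed sum of the three corresponding quantities along the path. Hence $\mathcal E_G^\pm(g)\le3\mathcal E_z^\pm(g)$. Also $2g(u')^2\le4g(u)^2+4(g(u)\pm g(u'))^2$, and likewise for $v'$. Summing,

$$\|g\|_z^2\le5\|g\|_G^2+4\mathcal E_z^\pm(g).$$

For the minus sign, shift $g$ so that $\langle g,\mathbf 1\rangle_G=0$. Then $\|g\|_G^2\le\mathcal E_G^-(g)/\gamma$, and so $\|g\|_z^2\le(19/\gamma)\mathcal E_z^-(g)$. Centering $g$ in $G_z$ can only decrease the left side, which proves the first claim.

For the plus sign, the hypothesis says that $\|g\|_G^2\le\mathcal E^+_G(g)/\gamma$ for all $g$. The same computation applies without a shift.

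(b) The difference $f^z-f$ is a circulation, so it is orthogonal to the potential flow $f$. Thomson's principle gives $r(z)\le r+2\sum_{e\in z}f_e^2$. Therefore

$$\sum_e(f_e^z-f_e)^2=\sum_e(f_e^z)^2-r\le r(z)-r\le2\sum_{e\in z}f_e^2.$$

(c) In a network with resistances $R_e$, the ER equals

$$\max_x\Big\{2b^\top x-\sum_{e=(u,v)}(x(u)-x(v))^2/R_e\Big\}.$$

Evaluate this expression for $z'$ at the maximizer for $z$. On each $e\in z'\setminus z$, the potential difference is $f_e^z$, and $1/R_e$ falls from 1 to $1/3$.

(d) Let $k$ attain $Q$, so that $k\le Q$ and $T_k\le\epsilon\sqrt Q$. The $k$ heaviest edges of $G$ correspond to at most $3k$ edges of $G_z$. By (b), the energy on the remaining edges of $G_z$ is at most

$$3\Big(2T_k+2\sum_e(f_e^z-f_e)^2\Big)\le18\epsilon\sqrt Q.$$

The flow complexity of $G_z$ is thus at most $3Q+324Q$. ∎

### A.8 Proof of Theorem 5.2

Put $\beta=10^{-3}$, $A=80$, $c_0=\beta/(800A^2)$ and $Q_0=8\cdot10^4$.

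*Choosing a scale.* By continuity, there is $w>0$ with $w^2\sum_ea_e=\epsilon^2$, where $a_e=\min\{f_e^2,w^2\}$. Let $\Sigma=\sum_ea_e$ and $R=\Sigma/w^2$. Then

$$w^2=\epsilon/\sqrt R,\qquad\Sigma=\epsilon\sqrt R.$$

At most $R$ edges have $f_e^2>w^2$, and the others carry energy at most $\Sigma$. Hence $Q\le2R$. Conversely, for every $k$,

$$R\le k+\frac{T_k}{w^2}=k+\frac{\sqrt R\,T_k}\epsilon\le k+\frac R2+\frac{T_k^2}{2\epsilon^2},$$

so $R\le2Q$. Since $Q\ge Q_0$, we have $R\ge4\cdot10^4$ and $w^2\le\epsilon$.

*Two distributions.* For $f_e\ne0$, put

$$c_e=\min\{f_e^2,\epsilon\},\qquad p_e=\beta\Big(\frac{a_e}{f_e^2}\Big)^2,\qquad u_e=\frac{A\,a_e}{c_e\sqrt R}.$$

For $f_e=0$, put $c_e=p_e=u_e=0$. Since $a_e\le c_e$, we have $p_e+u_e\le1/2$. Let $z$ contain each edge independently with probability $p_e$, and let $z'$ do so with probability $p_e+u_e$.

For $f_e\ne0$, the Kullback–Leibler divergence of the first Bernoulli law from the second is at most $2u_e^2/(p_e+u_e)$.

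- If $f_e^2\le\epsilon$, this is at most $2u_e^2/p_e=2A^2/(\beta R)$.
- If $f_e^2>\epsilon$, then $a_e=w^2$ and $c_e=\epsilon$, so it is at most $2u_e=2A/R$.

*Coupling the executions.* Every query to $G_z$ can be answered by revealing whether a single edge belongs to $z$. Let the *transcript* consist of the algorithm's random choices and the bits revealed by its first $\lfloor c_0Q\rfloor\le2c_0R$ queries. By the chain rule and Pinsker's inequality, the transcripts under the two distributions have total variation distance at most $\sqrt{2c_0A^2/\beta}=1/20$.

Couple the transcripts so that they agree with probability at least $19/20$. Given a transcript, the unrevealed bits remain independent with their original laws. When the transcripts agree, generate the unrevealed bits of $z$ and $z'$ from common uniform variables, so that $z\subseteq z'$. Otherwise, generate them independently. Each of the two executions then has its correct marginal law.

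*The resistances differ.* We have $\mathbb E\sum_{e\in z}f_e^2\le\beta\Sigma$. So with probability at least $19/20$,

$$\sum_{e\in z}f_e^2\le\Sigma/50.\tag{7}$$

As $\Sigma\le\epsilon\sqrt{2Q}$, Eq. (7) implies $G_z\in\mathcal N(G)$.

Condition on a common transcript and on a set $z$ satisfying Eq. (7). Call an edge $e$ *useful* if it is unrevealed, is not in $z$, and satisfies $|f_e^z|\ge|f_e|/2$. The other edges contribute to $\Sigma=\sum_ea_e$ as follows.

- Revealed edges contribute at most $2c_0Rw^2=2c_0\Sigma$.
- Edges in $z$ contribute at most $\Sigma/50$.
- Edges with $|f_e^z|<|f_e|/2$ contribute at most $4\sum_e(f_e^z-f_e)^2\le8\Sigma/50$, by Lemma 5.1(b).

The useful edges therefore contribute at least $\Sigma/2$.

Under our conditioning, the useful edges belong to $z'$ independently, with probabilities $u_e/(1-p_e)\ge u_e$. Let $Z$ be the sum of $c_e$ over the useful edges in $z'$. Then

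$$\mathbb EZ\ge\frac{A\Sigma}{2\sqrt R}=40\epsilon,\qquad\mathrm{Var}\,Z\le\epsilon\,\mathbb EZ.$$

By Chebyshev's inequality, $Z\ge20\epsilon$ with conditional probability at least $9/10$. In that case Lemma 5.1(c) gives $r(z')-r(z)\ge Z/6>2\epsilon$.

*Conclusion.* Suppose that on every member of $\mathcal N(G)$, the algorithm makes at most $c_0Q$ queries with probability greater than $1/2$. Then with probability at least

$$\Big(\frac{19}{20}\cdot\frac12-\frac1{20}\Big)\cdot\frac9{10}>\frac13,$$

the two executions are identical while $r(z')-r(z)>2\epsilon$. On this event at least one execution fails. But each fails with probability at most $1/10$, a contradiction. ∎

### A.9 Proof of Theorem 5.3

Join $s$ to nodes $v_1,\dots,v_j$ and $t$ to nodes $v_1',\dots,v_j'$. Add each edge $v_iv_i'$ independently with probability $p$. If $K\ge1$ such edges are present, then $r=3/K$. Every query depends on at most one of the $j$ random bits.

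We first bound the gap. For a function $g$, let $\Delta=g(s)-g(t)$ and $c=(g(s)+g(t))/2$. Nodes other than $s$ and $t$ have degree at most 2, and $\Delta^2\le r\,\mathcal E(g)$. Hence

$$\|g-c\mathbf 1\|^2\le4\mathcal E(g)+\tfrac52j\Delta^2\le(12j/K)\,\mathcal E(g).$$

So $1-\lambda_2\ge K/(12j)$.

Let $p$ be either $p_0=24\gamma$ or $p_1=(1+8\eta)p_0\le1/4$, and let $j\to\infty$. Then $K/j\to p$ in probability, so the graph has gap at least $\gamma$ with probability $1-o(1)$. Since $1+8\eta>(1+\eta)/(1-\eta)$, an estimate with relative error $\eta$ identifies $p$, except with probability $o(1)$.

Suppose the algorithm makes at most $N$ queries in expectation on every graph with gap at least $\gamma$. Stopped after $20N$ queries, it still identifies $p$ with probability at least $0.85-o(1)$ in both cases. The divergence between the two laws of one bit is $O(\gamma\eta^2)$. The chain rule and Pinsker's inequality give $N=\Omega(\gamma^{-1}\eta^{-2})$. ∎
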